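\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\begin{document}

\title{\bf Nearly Optimal Anchor Reduction for the Fermat-Torricelli-Weber Problem under All Closed Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} We want to replace the weighted anchors of a Fermat-Weber problem in a real Hilbert space by a few positively weighted anchors so that, for every closed convex constraint set at once, the solutions of the new problem are $(1+\varepsilon)$-optimal for the old one. We determine the exponent of the number of anchors needed in the worst case. In infinite dimension this number is $\varepsilon^{-2/3}$, up to logarithmic factors. It is $\varepsilon^{-1}$, up to logarithmic factors, if only original anchors may be used. In every fixed dimension at least two it is $\varepsilon^{-1/2+o(1)}$. The earlier dimension-free bounds, which cover nonconvex constraints too, are of order $\varepsilon^{-2}$. Section two contains a stability theorem and the lower bounds. Section three contains the construction, which needs no assumption on the position of the anchors.

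\medskip
\noindent{\bf Key Words} Fermat-Weber problem $\cdot$ Convex constraints $\cdot$ Stability of solutions $\cdot$ Demand point aggregation $\cdot$ Coresets
\end{quote}

\section{Introduction and Preliminary}

The location problem of Fermat, Torricelli and Weber asks where to put one facility so that its total weighted distance to given anchors is least. Its classical solution method is Weiszfeld's iteration \cite{Weiszfeld}, whose history is told in \cite{BS}. When the facility must lie in a nonempty closed convex subset $C$ of a real Hilbert space $H$, the problem reads
\[
\min\Big\{f(x)=\sum_{i=1}^m w_i\|x-a_i\|\ \Big|\ x\in C\Big\},\qquad a_i\in H,\quad w_i>0. \tag{FTW}
\]
We call such an $f$ a \emph{Weber function}. Nguyen \cite{Nguyen} studied (FTW) for non-collinear anchors. He showed that the solution depends continuously on the anchors, and he analysed a projected Weiszfeld iteration.

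Continuity says that the anchors can be moved a little. We ask whether almost all of them can be removed, before $C$ is known. Without constraints one anchor, placed at the solution, is enough. The difficulty comes from serving all constraint sets together.

\begin{Definition}\rm
A Weber function $g$ is an \emph{$\varepsilon$-surrogate} of $f$ if, for every nonempty closed convex $C\subset H$, every minimizer $x$ of $g$ on $C$ satisfies $f(x)\le(1+\varepsilon)\min_C f$. Its \emph{size} is its number of anchors. It is a \emph{subset surrogate} if its anchors are anchors of $f$, possibly with new weights.
\end{Definition}

\begin{Theorem}\label{main}
Let $0<\varepsilon\le 1/2$.
\begin{enumerate}[(a)]
\item Every Weber function has an $\varepsilon$-surrogate of size $O(\varepsilon^{-2/3}\log^6(1/\varepsilon))$. If $\dim H=\infty$, some Weber function requires size $\Omega(\varepsilon^{-2/3})$.
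\item Every Weber function has a subset $\varepsilon$-surrogate of size $O(\varepsilon^{-1}\log^6(1/\varepsilon))$. If $\dim H=\infty$, some Weber function requires size $\Omega(\varepsilon^{-1})$ for subset surrogates.
\item If $\dim H=D<\infty$ and $\gamma>0$, every Weber function has a subset $\varepsilon$-surrogate of size $O_\gamma((D/\varepsilon)^{1/2+\gamma})$. If $D\ge2$, some Weber function requires size $\Omega(\varepsilon^{-1/2})$, even when new anchors are allowed.
\end{enumerate}
All constants are absolute, apart from the indicated dependence on $\gamma$.
\end{Theorem}

Our surrogates also transfer approximate minimizers (Theorem \ref{upper}). We make no claim about the time needed to construct them.

Replacing anchors by fewer ones is called demand point aggregation in location theory \cite{FLRT} and coreset construction in computer science. The usual way to serve all constraints is to preserve $f$ itself within a factor $1\pm\varepsilon$. Up to logarithmic factors, a subset of $\varepsilon^{-2}$ anchors does this in any dimension \cite{CSS}, and this order is optimal for subsets; see \cite{CLSS,HHHW}. In $\R^D$ the known sizes, again up to logarithms, are $\sqrt D/\varepsilon$ \cite{HHHW} and, for fixed $D$, the optimal $\varepsilon^{-D/(D+1)}$ \cite{AS}.

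The work closest to ours concerns the stable coresets of Carmel and Krauthgamer \cite{CK}. These preserve near-optimal solutions under every constraint, convex or not. Carmel, Krauthgamer and Petruschka \cite{CKP} obtain them from a uniform sample of size $O(\varepsilon^{-2}\log(1/\varepsilon))$; see also \cite{CK2}. We know of no better earlier bounds for convex constraints. Theorem \ref{main} lowers the dimension-free exponent from $2$ to $2/3$ and the exponent in fixed dimension $D\ge2$ from $D/(D+1)$ to $1/2$, and it shows that neither can be lowered again.

Convexity helps because an error $\eta$ in the slope of a strongly convex function costs only about $\eta^2$ in a constrained minimum. Two obstacles remain. First, sampling $n$ anchors gives only $\eta\approx n^{-1/2}$. We reach $\eta\approx n^{-3/4}$ by moving a small part of the weight of each selected anchor to two new positions. Second, $f$ has almost no curvature along a line near which the anchors lie, a difficulty also met in \cite{CLMPS}. We cut such a configuration into about $q$ pieces and repeat the construction on each. Dividing the budget costs a factor $q^{3/2}$, while the geometry gains a factor $q^2/\log q$.

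Several ingredients are borrowed. Thinning by Banaszczyk's theorem and tensor expansions of kernels come from \cite{PT,KL,HHHW}. The greedy choice of a subspace follows \cite{SW}. The regularized covariance is familiar from kernel quadrature \cite{Bach}, and the decomposition into shells from \cite{Chen}.

\medskip
Unless stated otherwise, a \emph{measure} is positive and finitely supported. We put $f_\mu(x)=\int\|x-a\|\,d\mu(a)$ and $\rho(x)=(1+\|x\|^2)^{1/2}$. The closed ball is $B(c,r)$. Logarithms have base $2$, and $\lesssim$ hides an absolute constant. The tensor $u\otimes p$ is identified with the operator $\xi\mapsto\ip p\xi u$. Weber functions are convex, continuous and coercive, so they attain their minimum on every nonempty closed convex set.

\begin{Remark}\label{tools}\rm
We use the following known facts.
\begin{enumerate}[(a)]
\item For $f=f_\mu$ and $x$ not an anchor, let $L_f(x)=\int\|x-a\|^{-1}d\mu$, and let $T_f(x)=L_f(x)^{-1}\int a\|x-a\|^{-1}d\mu$ be Weiszfeld's mapping. Then $\nabla f(x)=L_f(x)(x-T_f(x))$ and
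\[f(x+h)\le f(x)+\ip{\nabla f(x)}h+\tfrac12L_f(x)\|h\|^2\qquad(h\in H).\]
See \cite{BS,Nguyen}. This follows from $2s\le t+s^2/t$, so it also holds for any compactly supported finite measure with $L_f(x)<\infty$.
\item If $v_1,\dots,v_N$ have norm at most $1/5$ and a closed convex set $K$ in a Euclidean space has standard Gaussian measure greater than $1/2$, then $\sum s_iv_i\in K$ for some signs $s_i$ \cite{Ban}.
\item For symmetric matrices $M_i$ of order at most $N$ and independent standard Gaussians $g_i$, $\mathbb E\|\sum g_iM_i\|\lesssim(\log(2N)\,\|\sum M_i^2\|)^{1/2}$ \cite{Tropp}.
\item For a subset $\mathcal T$ of a Euclidean unit ball and a standard Gaussian vector $G$, put $W(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\ip Gt|$. Dudley's inequality gives $W(\mathcal T)\lesssim1+\int_0^1\sqrt{\log N(\mathcal T,s)}\,ds$, where $N(\mathcal T,s)$ is the covering number \cite{Ver}.
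\item A symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centred and in $[-1,1]$ has expected norm $O(\sqrt d)$. If a function of $N$ independent variables changes by at most $b$ when one variable changes, it falls $t$ below its mean with probability at most $\exp(-2t^2/(Nb^2))$ \cite{Ver}.
\end{enumerate}
\end{Remark}

\section{Analysis}

\subsection{Stability of the solution under a change of anchors}

Being a surrogate is not a property that can be added over pieces of the data. We therefore work with the \emph{defect}
\begin{equation}\label{defect}
\Gamma(\mu,\nu;x)=\sup_{y\in H}\Big[2f_\nu\Big(\frac{x+y}2\Big)-2f_\nu(x)-f_\mu(y)+f_\mu(x)\Big].
\end{equation}
If $x$ minimizes $f_\nu$ on a convex set $C$, then $f_\mu(x)\le f_\mu(y)+\Gamma(\mu,\nu;x)$ for all $y\in C$. The defect is translation invariant and has degree one in mass and in length. It is also subadditive:
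\begin{equation}\label{subadd}
\Gamma\Big(\sum_j\mu_j,\sum_j\nu_j;x\Big)\le\sum_j\Gamma(\mu_j,\nu_j;x).
\end{equation}
The decay in $\|x\|$ in the two estimates of $\Gamma$ below is what makes the recursion of Section 3 work.

\begin{Lemma}\label{single}
Let $\mu$ be a measure on $B(0,1)$ of mass at most $1$, and let $\nu$ put the same mass at one point $a_0\in B(0,1)$. Then $\Gamma(\mu,\nu;x)\le12/(1+\|x\|)$.
\end{Lemma}
{\bf Proof.} Fix an anchor $a$ and put $v=x-a_0$, $h=a-a_0$. Since $\|x+y-2a_0\|\le\|y-a\|+\|v+h\|$, a unit mass at $a$ contributes to the bracket in \eqref{defect} at most
\[\|v+h\|+\|v-h\|-2\|v\|\le2\sqrt{\|v\|^2+4}-2\|v\|\le\min\{4,4/\|v\|\}.\]
This is at most $12/(1+\|x\|)$. Now integrate in $a$. \qedsymbol

\begin{Lemma}\label{bern}
Let $0<\delta\le1/2$. Let $F$ be holomorphic with $|F|\lesssim1$ in the disc $|\zeta|<r$, and let $|F|\lesssim\delta$ on $(-r,r)$. Then $|F^{(k)}(0)|\lesssim\delta\,r^{-k}\log^k(1/\delta)$ for $k=1,2$.
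\end{Lemma}
{\bf Proof.} Let $P$ be the Taylor polynomial of $F$ of degree $N=1+\lceil\log(1/\delta)\rceil$. By Cauchy's estimates, $|P|\lesssim\delta$ on $[-r/2,r/2]$. Apply Bernstein's inequality at $\theta=0$ to $P(\frac r2\sin\theta)$, a trigonometric polynomial of degree at most $N$. \qedsymbol

\medskip
We call $\mu$ \emph{$\omega$-non-collinear} if $\int\dist(a,\ell)^2d\mu(a)\ge\omega$ for every line $\ell$. For a measure on $B(0,1)$, a line through $0$ shows that its mass is then at least $\omega$.

\begin{Theorem}\label{stab}
Let $\mu,\nu$ be measures on $B(0,1)$ with the same mass, at most $1$, and let $\mu$ be $\omega$-non-collinear, $\omega>0$. Let $0<\delta\le1/2$ and $\eta\ge\delta\log^2(1/\delta)$. Suppose that $E=f_\nu-f_\mu$ satisfies
\begin{align}
|E(x)|&\le\delta(1+\|x\|)&&(x\in H),\label{h1}\\
|E(x)-E(x')|&\le\eta\|x-x'\|+\eta^2&&(x,x'\in B(0,8)).\label{h2}
\end{align}
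If $\eta/\omega$ is smaller than an absolute constant, then
\[\Gamma(\mu,\nu;x)\lesssim\frac{\eta^2}{\omega(1+\|x\|)}\qquad(x\in H).\]
\end{Theorem}
{\bf Proof.} We first estimate $\nabla E$ far from the anchors. For $x\ne0$ we have $E(x)=\|x\|V(w)$, where $w=x/\|x\|^2$ and
\[V(w)=\int\big(1-2\ip wa+\|w\|^2\|a\|^2\big)^{1/2}d(\nu-\mu)(a).\]
The masses are equal, so $V(0)=0$. By \eqref{h1}, $|V|\le2\delta$ on $B(0,1)$. For $\|w\|\le1/8$ and a unit vector $e$, the function $\zeta\mapsto V(w+\zeta e)$ extends holomorphically and boundedly to $|\zeta|<1/8$, since the radicand stays within $9/16$ of $1$. By Lemma \ref{bern}, the first and second derivatives of $V$ are $O(\eta)$ on $B(0,1/8)$. For $\|x\|\ge8$, the radial component of $\nabla E(x)$ is therefore
\[V(w)-\ip{\nabla V(w)}w=O(\eta\|x\|^{-2}).\]
Its tangential component has norm at most $\|\nabla V(w)\|/\|x\|=O(\eta/\|x\|)$.

Now write $y=x+2Lv$ with $\|v\|=1$, $L>0$, and let $z=x+Lv$. Let $\ell$ be the line through $x$ and $y$, and put
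\[b=1+\dist(0,\ell),\qquad P(t)=1+\|x+tv\|,\qquad P_0=P(0).\]
At $x+tv$ the tangential component of $v$ has norm $(b-1)/\|x+tv\|$. Thus $|\frac d{dt}E(x+tv)|\lesssim\eta bP^{-2}$ outside $B(0,8)$. On the part of $[x,z]$ inside this ball we use \eqref{h2}. We obtain
\begin{equation}\label{incr}
2|E(z)-E(x)|\le c_1\eta\int_0^L\frac b{P^2}\,dt+c_1\eta^2\iota,
\end{equation}
where $c_1$ is absolute, $\iota=1$ if $[x,z]$ meets $B(0,8)$, and $\iota=0$ otherwise.

Next, $\int\dist(a,\ell)^2d\mu\ge\omega b^2/9$. For $b\le3$ this follows from the hypothesis. For $b>3$ it follows from $\dist(a,\ell)\ge b-2$ and the lower bound on the mass. The convex function $t\mapsto\|x+tv-a\|$ has second derivative at least $\dist(a,\ell)^2P^{-3}$. Hence
\begin{equation}\label{gap}
G:=f_\mu(x)+f_\mu(y)-2f_\mu(z)\ge\frac\omega9\int_0^L\frac{tb^2}{P^3}\,dt .
\end{equation}
The bracket in \eqref{defect} equals $2(E(z)-E(x))-G$. We set one half of $G$ against each term of \eqref{incr}.

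We may assume $c_1\eta\le\omega/72$. Since $P\le P_0+t$, the first term minus $G/2$ is at most
\[\int_0^L\frac b{P^3}\Big(c_1\eta P_0-\frac{\omega bt}{36}\Big)dt.\]
The integrand is positive only for $t<36c_1\eta P_0/(\omega b)\le P_0/2$, and there $P\ge P_0/2$. So the integral is at most $288c_1^2\eta^2/(\omega P_0)$.

The second term is $O(\eta^2/P_0)$ if $\|x\|\le10$ or $\iota=0$. Otherwise $[0,L]$ contains an interval of length one on which $t\ge1$ and $P\le10$. Then $G\ge\omega/9000$ by \eqref{gap}, and $G/2$ exceeds the second term. \qedsymbol

\subsection{The number of anchors that are necessary}

Half-spaces force a surrogate to reproduce the direction of $\nabla f$.

\begin{Lemma}\label{angle}
Let $g$ be an $\varepsilon$-surrogate of $f$, let $L_f(x)<\infty$, and let $v\in\partial g(x)$. Then
\[\dist(\nabla f(x),\R_+v)^2\le2\varepsilon L_f(x)f(x).\]
This remains true when $f=f_\mu$ for a compactly supported finite measure $\mu$.
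\end{Lemma}
{\bf Proof.} The point $x$ minimizes $g$ on $C=\{y\mid\ip v{y-x}\ge0\}$. Let $h$ be $\nabla f(x)$ minus its projection on $\R_+v$. Then $\ip hv\le0$ and $\ip h{\nabla f(x)}=\|h\|^2$. So $y=x-h/L_f(x)$ lies in $C$, and Remark \ref{tools}(a) gives $\|h\|^2/(2L_f(x))\le f(x)-f(y)\le\varepsilon f(x)$. \qedsymbol

\medskip
The hard example for part (a) is a complete graph with irregular edge weights. Let $\mathcal P$ be a set of two-element subsets of $\{1,\dots,d\}$. A symmetric $d\times d$ matrix $M$ is \emph{$\mathcal P$-admissible} if it vanishes on the diagonal and on $\mathcal P$, if $\|M\|\le1$, and if $|M_{ij}|\le d^{-1/2}$ for all $i,j$.

\begin{Lemma}\label{signs}
There is $c_0>0$ such that for all large $d$ there are signs $(\xi_{ij})_{i<j}$ with the following property. Whenever $|\mathcal P|\le c_0d^2$, some $\mathcal P$-admissible $M$ has $\sum_{i<j}(2+\xi_{ij})M_{ij}\gtrsim d^{3/2}$.
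\end{Lemma}
{\bf Proof.} Take independent uniform signs. Fix $\mathcal P$ containing at most half of all pairs, and let $Z$ be the maximum of the sum over admissible $M$. Let $\Xi$ be the symmetric matrix of signs with zeros on the diagonal and on $\mathcal P$. By Remark \ref{tools}(e), for an absolute $c_2\ge1$ the event $\|\Xi\|\le c_2\sqrt d$ has probability at least $1/2$. Choose $M=\Xi/(c_2\sqrt d)$ on this event and $M=0$ off it. By symmetry $\mathbb EM=0$, so $\mathbb EZ\ge\mathbb E\sum\xi_{ij}M_{ij}\gtrsim d^{3/2}$.

One sign changes $Z$ by at most $2d^{-1/2}$. Hence $Z<\frac12\mathbb EZ$ has probability $\exp(-\Omega(d^2))$. For small $c_0$ we can take a union bound over all $\mathcal P$ with $|\mathcal P|\le c_0d^2$. \qedsymbol

\medskip
Put $[s]=\dist(s,\{0,\pm1\})$ and
\[k(t)=\frac t{\sqrt{1-t}}-\frac t{\sqrt{1+t}}=t^2+\frac58t^4+\cdots.\]
All Taylor coefficients of $k$ of positive even order are positive. Let $\mathcal L$ be the linear span of the functions $(s,t)\mapsto k(\alpha s+\beta t)$ on $[-2,2]^2$, where $|\alpha|+|\beta|\le1/4$.

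\begin{Lemma}\label{tests}
Let $Q$ be a polynomial with $Q(-s,-t)=Q(s,t)$ and $Q(0,0)=0$. There is $\Theta\in\mathcal L$ with $|\Theta-Q|\le\frac14([s]^2+t^2)^2$ on $[-2,2]^2$.
\end{Lemma}
{\bf Proof.} Difference quotients in $(\alpha,\beta)$ at the origin show that all monomials of positive even degree lie in the $C^4$-closure of $\mathcal L$. So some $\Theta_n\in\mathcal L$ tend to $Q$ in $C^4$. Let $\mathcal J$ list the derivatives of order at most three at $(0,0)$ and $(\pm1,0)$. The space $\mathcal J\mathcal L$ is finite-dimensional, so it is closed and contains $\mathcal JQ$. Using a linear right inverse of $\mathcal J:\mathcal L\to\mathcal J\mathcal L$, correct $\Theta_n$ by terms tending to $0$ in $C^4$ so that $\mathcal J\Theta_n=\mathcal JQ$. For large $n$, Taylor's formula at the nearest of the three points gives the claim. \qedsymbol

\begin{Theorem}
The three lower bounds of Theorem \ref{main} hold.
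\end{Theorem}
{\bf Proof.} A surrogate has at least one anchor, so we may assume that $\varepsilon$ is small.

\medskip\noindent
{\bf Part (a).} Put $\eta=\sqrt\varepsilon$ and $d=\lfloor c\,\varepsilon^{-1/3}\rfloor$, where $c\in(0,1)$ is a small absolute constant. The implied constants below do not depend on $c$. Note that $\eta\le c^{3/2}d^{-3/2}$. Take orthonormal $e_1,\dots,e_d$ and the signs of Lemma \ref{signs}. For $i<j$, let $\mu$ give weight $(2+\xi_{ij})/(d(d-1))$ to each of the two points $\pm(e_i+e_j)/\sqrt2$. This measure is symmetric, its mass lies in $[1,3]$, and $\int\ip Xa^2d\mu\le6\|X\|^2/d$. Suppose that $g=f_\nu$ is an $\varepsilon$-surrogate of $f=f_\mu$ of size $n\le c_0d^2/28$.

\smallskip
{\it The Weiszfeld mappings are close.} Choose a unit vector $e$ orthogonal to all $e_i$ and to all anchors of $g$. For $X$ in the span of the $e_i$ with $\|X\|\le1/2$, put $x=X+\sqrt{1-\|X\|^2}\,e$. We regard $L_f,L_g,T_f,T_g$ as functions of $X$. Here
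\[\|x-a\|=\rho(a)\sqrt{1-\ip XA},\qquad A=2a/\rho(a)^2,\qquad\|A\|\le1.\]
Multiply $g$ by a constant so that $L_g=L_f$ at $X=0$. Then $L_f$, $L_g$ and $f(x)$ lie between positive absolute constants. By Lemma \ref{angle} there is $\lambda=\lambda(X)\ge0$ with
\[\|L_f(x-T_f)-\lambda L_g(x-T_g)\|\lesssim\eta.\]
The component along $e$ gives $|L_f-\lambda L_g|\lesssim\eta$. As $\|T_f\|\le1$, it follows that $\|T_f-T_g\|\lesssim\eta$.

Put
\[K_g(X)=2L_g\ip X{T_g}=\int\frac{\ip XA}{\sqrt{1-\ip XA}}\,\rho\,d\nu,\]
and define $K_f$ likewise. We have shown that
\begin{equation}\label{K}
K_g(X)=\frac{L_g(X)}{L_f(X)}K_f(X)+O(\eta).
\end{equation}
The functions $K_f$ and $L_f$ are even, and $K_f=\frac12\int k(\ip XA)\rho\,d\mu=O(1/d)$. Add \eqref{K} at $X$ and at $-X$. Since $k(t)\ge t^2$, we get $\int\ip XA^2\rho\,d\nu\lesssim1/d$. As $\rho^{-1}\le\rho$, this implies $L_g(X)+L_g(-X)=2L_g(0)+O(1/d)$. The same holds for $f$. Adding \eqref{K} at $\pm X$ once more gives $K_g(X)+K_g(-X)=2K_f(X)+O(\eta+d^{-2})$.

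Let $\tilde\mu,\tilde\nu$ be the images of $\rho\mu,\rho\nu$ under $a\mapsto p=(\sqrt2\ip{e_i}A)_{i\le d}\in\R^d$, and let $\sigma=\tilde\nu-\tilde\mu$. On their supports $\|p\|^2\le2$, and $\int\|p\|^2d(\tilde\mu+\tilde\nu)\lesssim1$. The last estimate gives $|\int k(\ip Yp)\,d\sigma|\lesssim\eta+d^{-2}$ for $\|Y\|\le1/4$. So for each fixed $\Theta\in\mathcal L$,
\begin{equation}\label{theta}
\int\Theta(\ip Yp,\ip{Y'}p)\,d\sigma=O_\Theta(\eta+d^{-2})\qquad(\|Y\|,\|Y'\|\le1).
\end{equation}
We use only three functions $\Theta$, all independent of $d$.

\smallskip
{\it The new anchors are near a grid.} Let $\hat p$ be a point of $\{0,\pm1\}^d$ nearest to $p$, and let $r(p)=\|p-\hat p\|\le\sqrt2$. The vector $\hat p$ has at most $4\|p\|^2\le8$ nonzero entries. Apply Lemma \ref{tests} to $Q=s^2(1-s^2)^2\ge[s]^2/2$. Then $\Theta(s,0)\ge[s]^2/4$, and $\Theta(s,0)=0$ for $s=0,\pm1$. The measure $\tilde\mu$ is carried by the grid. Summing \eqref{theta} over the coordinate vectors $Y$, with $Y'=0$, gives
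\begin{equation}\label{rigid}
\int r(p)^2d\tilde\nu\lesssim d\eta+d^{-1}.
\end{equation}

{\it A polynomial that detects missing edges.} Let $\mathcal P$ consist of the pairs contained in the support of $\hat p$ for some atom $p$ of $\tilde\nu$. Then $|\mathcal P|\le28n\le c_0d^2$. Take $M$ from Lemma \ref{signs} and put
\[F(p)=\sum_ip_i^3(Mp)_i-\tfrac12\ip p{Mp}.\]
At the atoms of $\tilde\mu$ belonging to the pair $\{i,j\}$ we have $F=M_{ij}$. Thus
\begin{equation}\label{big}
\int F\,d\tilde\mu\gtrsim d^{-1/2}.
\end{equation}
Let $p$ be an atom of $\tilde\nu$. Then $\hat p_i^3=\hat p_i$, and $(M\hat p)_i=0$ whenever $\hat p_i\ne0$. Therefore $F(\hat p)=0$ and $\partial_iF(\hat p)=3\hat p_i^2(M\hat p)_i=0$. Since $\|M\|\le1$, the Hessian of $F$ is $O(1)$ on the ball of radius $3$. So $|F(p)|\lesssim r(p)^2$, and \eqref{rigid} gives $|\int F\,d\tilde\nu|\lesssim d\eta+d^{-1}$.

It remains to estimate $\int F\,d\sigma$. Replace each $p_i^3(Mp)_i$ by $\Theta(p_i,(Mp)_i)$, where $\Theta$ corresponds to $Q=s^3t$. The total pointwise error is at most
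\[\sum_i[p_i]^4+\|Mp\|_4^4\lesssim r(p)^4+\|M\hat p\|_4^4\lesssim r(p)^2+\|p\|^2/d,\]
where we used $|M_{ij}|\le d^{-1/2}$ and the sparsity of $\hat p$. Next, $\ip p{Mp}=d\,\mathbb E\ip Yp\ip{MY}p$ for $Y$ uniform in $\{\pm d^{-1/2}\}^d$. Replace the product by the function $\Theta$ that corresponds to $Q=st$. The error is at most $d\,\mathbb E(\ip Yp^4+\ip Y{Mp}^4)\lesssim\|p\|^2/d$. Now \eqref{theta} and \eqref{rigid} give $|\int F\,d\sigma|\lesssim d\eta+d^{-1}$.

Together with \eqref{big} this yields $d^{-1/2}\lesssim c^{3/2}d^{-1/2}+d^{-1}$. This is false for small $c$ and large $d$. Hence $n>c_0d^2/28=\Omega(\varepsilon^{-2/3})$.

\medskip\noindent
{\bf Part (b).} Here the standard simplex example is enough. Take $m\ge\varepsilon^{-2}$ orthonormal anchors of weight $1/m$, and $C=H$. Suppose $g$ uses $n\le1/(10\varepsilon)$ of them. A minimizer $x$ of $g$ lies in their convex hull, so $\|x\|^2\ge1/n$. Then $f(x)\ge(1-n/m)\sqrt{1+1/n}>1+\varepsilon$, while $f(0)=1$.

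\medskip\noindent
{\bf Part (c).} Let $f_0$ be the mean distance to a uniform point of two equal discs, centred at $\pm e_1$ in the plane of $e_1,e_2$. Fix their radius so small that $\nabla f_0(x_1)$ is not parallel to $x_1=e_1+e_2$; this holds in the limit of radius zero. Discretizing the discs gives a Weber function $f$ with $|f-f_0|\le\varepsilon f_0$. An $\varepsilon$-surrogate $g$ of $f$ is then a $7\varepsilon$-surrogate of $f_0$. Normalize its total weight to be $1$.

The product $L_{f_0}f_0$ is bounded. Also $f_0$ is even and strictly convex, so $\|\nabla f_0\|$ is bounded away from zero outside $B(0,\beta)$, for any fixed $\beta\in(0,1)$. These bounds are independent of $D$, since $f_0$ depends only on the two planar coordinates and the distance to the plane. By Lemma \ref{angle}, for small $\varepsilon$, all subgradients of $g$ at a point $x\notin B(0,\beta)$ make an angle $O_\beta(\sqrt\varepsilon)$ with $\nabla f_0(x)$.

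At an anchor of weight $w$, the set $\partial g$ is a ball of radius $w$ inside $B(0,1)$. So each anchor outside $B(0,\beta)$ has weight $O_\beta(\sqrt\varepsilon)$. If their total weight were at most $\beta$, the subgradients of $g$ at $x_1$ would be within $O(\beta)$ of $x_1/\|x_1\|$. For a small absolute $\beta$ this contradicts the angle bound at $x_1$. Hence there are $\Omega(\varepsilon^{-1/2})$ such anchors. \qedsymbol

\section{The reduction algorithm}

\subsection{Description}

We treat the cases (a), (b), (c) of Theorem \ref{main} together. In these cases we put, respectively,
\[\delta_n=\frac{\log^{3/2}(2n)}{n^{3/4}},\qquad\delta_n=\frac{\log^{1/2}(2n)}{n^{1/2}},\qquad\delta_n=\frac{\sqrt D\log(2n)}n,\]
and $\eta_n=\delta_n\log^2(2n)$. Note that $\eta_n\ge\delta_n\ge1/n$. A \emph{reduction of size $n$} of $\mu$ is a measure with at most $n$ atoms. In cases (b) and (c) its atoms must be atoms of $\mu$. The algorithm has one parameter, an integer $q\ge4$.

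\medskip\noindent
{\bf Algorithm.} Recursive reduction of the anchors.

\smallskip\noindent
Initialization: a measure $\mu$ on $B(c,r)$, a bound $w$ on its mass, and a budget $n\ge1$. Translate and rescale so that $c=0$ and $r=w=1$. This is undone in the output.

\smallskip\noindent
{\bf Step 1:} If $n<4q$, put the whole mass at one atom of $\mu$ and stop.

\smallskip\noindent
{\bf Step 2:} If $\mu$ is $q^{-6}$-non-collinear, return the reduction of Proposition \ref{step2} and stop.

\smallskip\noindent
{\bf Step 3:} Take a line $\ell$ with $\int\dist(a,\ell)^2d\mu<q^{-6}$. The atoms farther than $q^{-2}$ from $\ell$ form one piece, with ball $B(0,1)$ and mass bound $q^{-2}$.

The other atoms project into a segment of $\ell$ of length $2$. Divide it into $2q$ cells of length $1/q$. Order these atoms along $\ell$. Cut the list between cells, and also whenever the accumulated mass reaches a multiple of $1/q$, dividing the weight of an atom if necessary. This gives at most $3q$ further pieces, each with mass bound $1/q$. If the projection of piece $j$ has diameter $l_j$, give it the ball $B(c_j,r_j)$, where $c_j$ is one of its atoms and $r_j=l_j+2q^{-2}\le2/q$.

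\smallskip\noindent
{\bf Step 4:} Apply the algorithm to every nonempty piece with budget $\lfloor n/(4q)\rfloor$, and return the sum of the outputs.

\subsection{The non-collinear step}

\begin{Lemma}\label{thin}
Let $\mu$ have mass at most $1$. Let $\varphi$ map its atoms into a Euclidean unit ball, and let $\mathcal T$ be a subset of that ball. Let $z$ map the atoms into the unit ball of a Hilbert space, with $\|\int z\otimes z\,d\mu\|\le\lambda\le1$. If $n\ge2$ and $n\lambda/\log n$ exceeds an absolute constant, there is a measure $\mu'$ of mass at most $2$, carried by at most $n$ atoms of $\mu$, such that
\[\sup_{t\in\mathcal T}\Big|\int\ip t\varphi\,d(\mu'-\mu)\Big|\lesssim\frac{W(\mathcal T)}n,\qquad
\Big\|\int z\otimes z\,d(\mu'-\mu)\Big\|\lesssim\sqrt{\frac{\lambda\log n}n}.\]
\end{Lemma}
{\bf Proof.} Suppose the current measure has $N>n$ atoms, mass at most $2$, and second moment of $z$ of norm at most $2\lambda$. Its $\lceil N/2\rceil$ lightest atoms have weights $w_i\le4/N$. For these atoms $\|\sum(w_iz_i\otimes z_i)^2\|\le8\lambda/N$, and the $z_i$ span at most $N$ dimensions. Consider the triples $(Y_0,Y_1,Y_2)$ with
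\[|Y_0|\le7,\qquad\sup_{t\in\mathcal T}|\ip t{Y_1}|\le7W(\mathcal T),\qquad\Big\|\sum_i(Y_2)_iw_iz_i\otimes z_i\Big\|\le c_3\sqrt{\frac{\lambda\log N}N}.\]
By Remark \ref{tools}(c) and Markov's inequality, for a large absolute $c_3$ they form a symmetric convex set of Gaussian measure greater than $1/2$. Apply Remark \ref{tools}(b) to the vectors $\frac19(Nw_i/4,\,Nw_i\varphi_i/4,\,\mathbf e_i)$, where $\mathbf e_i$ are the coordinate vectors. Reverse all the signs, if necessary, so that at least half are negative. Replace $w_i$ by $(1+s_i)w_i$.

At least $N/4$ atoms disappear. The mass changes by $O(1/N)$, and the two quantities in the lemma change by $O(W(\mathcal T)/N)$ and $O(\sqrt{\lambda\log N/N})$. Repeat until at most $n$ atoms remain. The values of $N$ decrease geometrically and exceed $n$, so the changes sum to the stated bounds. The hypothesis on $n$ keeps the mass and the second moment within the assumed limits at every stage. \qedsymbol

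\medskip
Let $\mathbb S$ be the unit sphere of $H\oplus\R$, and let $e_0=(0,1)$. The next lemma is where new anchors are created.

\begin{Lemma}\label{sphere}
Let $n$ exceed an absolute constant and let $J=\lceil4\log n\rceil+1$. Let $\kappa_0,\dots,\kappa_{J-1}$ be polynomials of degree at most $2^J$, with nonnegative coefficients and $\kappa_j(1)\le1$. Every measure $\mu$ on $\mathbb S$ of mass at most $1$ has a reduction $\nu$ on $\mathbb S$, of size $n$ and mass at most $2$, such that
\[\Big|\int\kappa_j(\ip XA)\,d(\nu-\mu)(A)\Big|\lesssim\delta_n\qquad(X\in\mathbb S,\ 0\le j<J).\]
Each atom of $\nu$ has the same $e_0$-coordinate as some atom of $\mu$.
\end{Lemma}
{\bf Proof.} {\it An expansion.} Let $S$ be a closed subspace of $H\oplus\R$. Write $A\in\mathbb S$ as $A=b+\tau e$, where $b\in S$, $\tau=\sqrt{1-\|b\|^2}$, and $e\perp S$ is a unit vector ($e=0$ if $\tau=0$). For $\kappa_j(t)=\sum_k\beta_{jk}t^k$ put
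\[\Psi_j^l(b)=\bigoplus_{k\ge l}\sqrt{\beta_{jk}\tbinom kl}\ \tau^l\,b^{\otimes(k-l)}.\]
By the binomial theorem, $\sum_l\|\Psi_j^l(b)\|^2=\kappa_j(1)\le1$ and
\[\kappa_j(\ip XA)=\sum_{l\ge0}\ip{\Psi_j^l(b_X)}{\Psi_j^l(b_A)}\ip{e_X}{e_A}^l .\]
Put $\tau_0=2^{-J/2}$ and $h=(\tau/(\tau+\tau_0))^{1/2}\le1$. Then
\[\sum_{l\ge1}\|\Psi_j^l(b)\|^2=\kappa_j(1)-\kappa_j(1-\tau^2)\le\min\{1,2^J\tau^2\}\le4h^4.\]
Define the following functions of $A$, the last three being zero if $\tau=0$:
\begin{gather*}
\varphi=\frac1{\sqrt J}\bigoplus_j\Psi_j^0(b),\qquad u=he,\qquad\psi=\frac1{2h\sqrt J}\bigoplus_j\Psi_j^1(b),\\
\chi=\frac1{2h^2\sqrt J}\bigoplus_j\bigoplus_{l\ge2}\Psi_j^l(b)\otimes e^{\otimes(l-2)}.
\end{gather*}
They all have norm at most $1$, and $\|\psi\|\le\|u\|$. The vectors $\varphi$ and $\psi$ depend only on $b$. The expansion becomes
\begin{equation}\label{three}
\frac{\kappa_j(\ip XA)}{2\sqrt J}=\ip t\varphi+\ip yu\ip\xi\psi+\ip yu^2\ip\zeta\chi .
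\end{equation}
Here $y=e_X$. The vectors $t,\xi,\zeta$ are $\frac12\Psi_j^0(b_X)$, $\Psi_j^1(b_X)$ and $\bigoplus_{l\ge2}\Psi_j^l(b_X)\otimes y^{\otimes(l-2)}$, placed in the $j$-th summand. All four have norm at most $1$ and do not depend on $A$.

Let $\mathcal T$ be the set of all such $t$. Each $\Psi_j^0$ is $2^J$-Lipschitz. If $\dim S<\infty$, this gives $N(\mathcal T,s)\le J(3\cdot2^J/s)^{\dim S}$, and so
\begin{equation}\label{width}
W(\mathcal T)\lesssim\sqrt{\dim S\cdot\log n}.
\end{equation}

{\it Cases (b) and (c).} Take $S=H\oplus\R$, so that only the first term of \eqref{three} remains. In case (b) we use Maurey's sampling argument. Draw $n$ independent atoms with probabilities proportional to $\mu$, and share the mass equally among them. Then $\mathbb E\|\int\varphi\,d(\nu-\mu)\|^2\le1/n$, which is enough. In case (c) use Lemma \ref{thin} with $z=0$, $\lambda=1$, and \eqref{width}.

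\smallskip
{\it Case (a): choice of $S$.} Put $\lambda=n^{-1/2}$ and start with $S=\R e_0$. As long as some unit vector $y\perp S$ has $\int\ip yu^2d\mu>\lambda/16$, add $y$ to $S$. This replaces $\tau$ by $\tau\sqrt{1-\ip ye^2}$, and so it lowers $\ln(1+\tau/\tau_0)$ by at least $\ip yu^2/2$. The integral of this logarithm is nonnegative and initially $O(\log n)$. The process therefore stops with
\[\dim S\lesssim\lambda^{-1}\log n,\qquad\Big\|\int u\otimes u\,d\mu\Big\|\le\lambda/16.\]

{\it Thinning.} Put $\Sigma=\int\psi\otimes\psi\,d\mu$, $Q=\lambda^{1/2}(\Sigma+\lambda I)^{-1/2}$ and $p=Q\psi$. Then
\[\|Q\|\le1,\qquad\|p\|\le\|u\|,\qquad\int p\otimes p\,d\mu+\lambda Q^2=\lambda I.\]
For a Hilbert-Schmidt operator $Z$ we have
\[\int\ip Z{u\otimes\chi}^2d\mu\le\int\|Z^*u\|^2d\mu\le\lambda\|Z\|_{HS}^2.\]
So $z=(u,p,u\otimes\chi)/\sqrt3$ satisfies the hypothesis of Lemma \ref{thin}. We obtain a measure $\mu'$ with at most $n/3$ atoms. By \eqref{width}, the first term of \eqref{three} has integral $O(n^{-3/4}\log n)$ against $\mu'-\mu$. Each block of the second moment of $(u,p,u\otimes\chi)$ changes in operator norm by at most
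\[\Delta=c_4n^{-3/4}\sqrt{\log n},\]
where $c_4$ is absolute. This does not yet control the middle term of \eqref{three}, because $\psi=Q^{-1}p$ and $Q^{-1}$ may be large.

\smallskip
{\it Correction.} Put $\theta=4\Delta/\lambda$, which is at most $1$ for large $n$. Define
\[G=\int p\otimes p\,d\mu'+\lambda Q^2,\qquad K=\int u\otimes p\,d\big(\mu-(1-\theta)\mu'\big),\qquad R=\theta^{-1}KG^{-1}.\]
Since $\|G-\lambda I\|\le\Delta\le\lambda/4$, we have $\|G^{-1}\|\le2/\lambda$. By the Cauchy-Schwarz inequality, $\|\int u\otimes p\,d\mu\|\le\lambda/4$. So $\|K\|\le\Delta+\theta\lambda/4=\theta\lambda/2$. Thus $\|R\|\le1$, and $R$ takes values in $S^\perp$.

Let $A$ be an atom of $\mu'$ with $\tau>0$. As $\|Rp\|\le\|u\|$, the quadratic equation $\|Rp+su\|^2=\|u\|^2$ has roots $s_-\le0\le s_+$ with $|s_-s_+|\le1$. Let $s$ be a random variable with values in $\{s_-,s_+\}$ and mean zero. Then $\mathbb Es^2=|s_-s_+|\le1$. Move $A$ to the random point
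\[A'=b+\tau(Rp+su)/h\in\mathbb S.\]
This keeps $b$, and hence $\varphi$, $\psi$, $p$ and the $e_0$-coordinate. Moreover
\[\mathbb Eu(A')=Rp,\qquad\mathbb E\ip y{u(A')}^2\le\ip y{Rp}^2+\ip yu^2.\]
Atoms with $\tau=0$ stay in place, and these relations hold for them trivially. Let $\mu''$ be obtained from $\mu'$ by distributing the weight of each atom according to the law of $A'$. Put
\[\nu=(1-\theta)\mu'+\theta\mu''.\]
This measure has at most $n$ atoms and the same mass as $\mu'$.

The first term of \eqref{three} has the same integral for $\nu$ and $\mu'$. For the second term,
\[\int u\otimes p\,d(\nu-\mu)=-K+\theta R(G-\lambda Q^2)=-\theta\lambda RQ^2 .\]
Multiplying by $Q^{-1}$ on the right gives $\|\int u\otimes\psi\,d(\nu-\mu)\|\le\theta\lambda=4\Delta$.

The third term equals $\ip yu\ip{y\otimes\zeta}{u\otimes\chi}$, so its integral against $\mu'-\mu$ has modulus at most $\Delta$. It is also bounded in modulus by $\ip yu^2$. So its integral against $\nu-\mu'=\theta(\mu''-\mu')$ has modulus at most
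\[\theta\int\big(\ip y{Rp}^2+2\ip yu^2\big)d\mu'\lesssim\theta\lambda=4\Delta.\]
The total error is $O(\sqrt J\,n^{-3/4}\log n)=O(\delta_n)$. \qedsymbol

\begin{Proposition}\label{step2}
Let $\mu$ be an $\omega$-non-collinear measure on $B(0,1)$ of mass at most $1$, where $\omega>0$. For every $n\ge1$ it has a reduction $\nu$ of size $n$ on $B(0,1)$, with the same mass, such that
\[\Gamma(\mu,\nu;x)\le\frac{O_\omega(\eta_n^2)}{1+\|x\|}\qquad(x\in H).\]
\end{Proposition}
{\bf Proof.} By Lemma \ref{single} we may assume that $\eta_n$ is below any given threshold depending on $\omega$. In particular $n$ is large. The stereographic map $\pi(x)=(2x,\|x\|^2-1)/\rho(x)^2\in\mathbb S$ is $2$-Lipschitz and satisfies
\[\|x-a\|=2^{-1/2}\rho(x)\rho(a)\sqrt{1-\ip{\pi(x)}{\pi(a)}}.\]
Let $\tilde\mu$ be the image of $2^{-1/2}\rho\mu$ under $\pi$. Its mass is at most $1$.

Write $\sqrt{1-t}=1-\sum_{k\ge1}\beta_kt^k$, where $0<\beta_k\le k^{-3/2}$. Apply Lemma \ref{sphere} to $\tilde\mu$ with $\kappa_0=1$ and
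\[\kappa_j(t)=2^{(j-1)/2}\sum_{2^{j-1}\le k<2^j}\beta_kt^k\qquad(1\le j<J).\]
The resulting $\tilde\nu$ lies in the lower hemisphere $\pi(B(0,1))$. It is thus the image of $2^{-1/2}\rho\nu$ for a reduction $\nu$ of $\mu$ on $B(0,1)$. Put $F_j(X)=\int\kappa_j(\ip XA)\,d(\tilde\nu-\tilde\mu)$. Then $f_\nu-f_\mu=\rho\cdot(U\circ\pi)$, where
\[U(X)=\int\sqrt{1-\ip XA}\,d(\tilde\nu-\tilde\mu)=F_0-\sum_{j=1}^{J-1}2^{-(j-1)/2}F_j(X)+O(n^{-2}).\]
Hence $|U|\lesssim\delta_n$ on $\mathbb S$.

For orthonormal $X,Y$ and complex $\zeta$,
\[|\ip XA\cos\zeta+\ip YA\sin\zeta|\le\cosh|\zeta|\le\exp(|\zeta|^2/2).\]
So $F_j(X\cos\zeta+Y\sin\zeta)=O(1)$ for $|\zeta|<2^{-j/2}$. By Lemma \ref{bern}, $F_j$ has Lipschitz constant $O(2^{j/2}\delta_n\log n)$ on $\mathbb S$. Summing over $j$ gives
\[|U(X)-U(X')|\lesssim\eta_n\|X-X'\|+\eta_n^2.\]

The masses of $\nu$ and $\mu$ differ by $U(e_0)=O(\delta_n)$, and the mass of $\mu$ is at least $\omega$. Multiply $\nu$ by a factor $1+O_\omega(\delta_n)$ to make them equal. Then \eqref{h1} and \eqref{h2} hold with $\delta$ and $\eta$ equal to large multiples, depending on $\omega$, of $\delta_n$ and $\eta_n$. Since $\delta_n\ge1/n$, we can arrange that $\eta\ge\delta\log^2(1/\delta)$. Theorem \ref{stab} completes the proof. \qedsymbol

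\subsection{Accuracy of the solution}

\begin{Lemma}\label{rec}
Let $0<\alpha<2$, and let $\Lambda_n\ge1$ be a nondecreasing sequence with $\eta_n^2\le\Lambda_nn^{-\alpha}$. There are $q$ and $c_\alpha$, depending only on $\alpha$, such that the algorithm returns a reduction $\nu$ of size $n$ on $B(c,2r)$, with the same mass as $\mu$, and
\[\Gamma(\mu,\nu;x)\le c_\alpha\Lambda_nn^{-\alpha}\,\frac{wr^2}{r+\|x-c\|}\qquad(x\in H).\]
\end{Lemma}
{\bf Proof.} We use induction on $n$, with $c=0$ and $r=w=1$. The claims on size, mass and support follow at once, since there are at most $4q$ pieces and $B(c_j,2r_j)\subset B(0,2)$. Once $q$ is fixed, Lemma \ref{single} and Proposition \ref{step2} give the estimate in Steps 1 and 2 for a large $c_\alpha$.

In Step 4 the new budget is smaller than $n$ and at least $n/(8q)$. By \eqref{subadd} and the induction hypothesis, the defect is at most $c_\alpha\Lambda_nn^{-\alpha}(8q)^\alpha\,\Phi(x)$, where
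\[\Phi(x)=\frac{q^{-2}}{1+\|x\|}+\frac1q\sum_j\frac{r_j^2}{r_j+\|x-c_j\|}.\]
We claim that
\begin{equation}\label{gain}
\Phi(x)\lesssim\frac{q^{-2}\log q}{1+\|x\|}.
\end{equation}
For $\|x\|\ge2$ this follows from $r_j\le2/q$ and $\|x-c_j\|\ge(1+\|x\|)/3$. For $\|x\|<2$ use
\[\frac{r_j^2}{r_j+\|x-c_j\|}\le\frac2{q^2}+l_j\min\Big\{1,\frac2{q\|x-c_j\|}\Big\}.\]
The first terms sum to at most $6/q$. Within one cell the $l_j$ sum to at most $1/q$. The distance $\|x-c_j\|$ is at least the distance from the projection of $x$ on $\ell$ to the cell of $c_j$. For each integer $k\ge0$, only $O(1)$ of the $2q$ cells are at a distance in $[k/q,(k+1)/q)$. So the second terms sum to $O(q^{-1}\log q)$. This proves \eqref{gain}.

Since $\alpha<2$, we can choose $q$ so that $(8q)^\alpha\Phi(x)\le1/(1+\|x\|)$. This choice does not involve $c_\alpha$, and the induction is complete. \qedsymbol

\begin{Theorem}\label{upper}
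Let $0<\varepsilon\le1/2$. In each case of Theorem \ref{main}, for every Weber function $f$ there is a Weber function $g$, of the stated type and size, with the following property. For every nonempty closed convex $C\subset H$, every $x\in C$ and every $\delta\ge0$,
\[g(x)\le(1+\delta)\min_Cg\quad\Longrightarrow\quad f(x)\le(1+\varepsilon+18\delta)\min_Cf.\]
\end{Theorem}
{\bf Proof.} If all anchors coincide, take $g=f$. Otherwise normalize so that $f=f_\mu$ with $\mu$ a probability measure, and $\min_Hf=f(0)=1$. Then
\[f\ge1,\qquad\|y\|\le2f(y),\qquad\|x-y\|\le f(x)+f(y).\]
Put $\varepsilon'=\varepsilon/10$ and $L=\lceil\log(1/\varepsilon')\rceil$. Let $\mu_0$ be the part of $\mu$ in $B(0,1)$. For $1\le j\le L$ let $\mu_j$ be its part in $2^{j-1}<\|a\|\le2^j$. Their masses $m_j$ satisfy $\sum m_j2^j\le3$. The remaining anchors have total weight at most $\varepsilon'$, and we discard them.

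Let $n$ be the least integer with $c_\alpha\Lambda_nn^{-\alpha}\le\varepsilon'$, where $\alpha$ and $\Lambda_n$ are chosen below. Apply the algorithm to each nonzero $\mu_j$, with ball $B(0,2^j)$, mass bound $m_j$ and budget $n$. Let $g$ be the Weber function of the sum of the outputs. It has at most $(L+1)n$ anchors, and
\[g(y)\le\sum_jm_j(\|y\|+2^{j+1})\le8f(y).\]
The discarded part of $f$ is $\varepsilon'$-Lipschitz. So Lemma \ref{rec} and \eqref{subadd} give, for all $x,y\in H$,
\[2g\Big(\frac{x+y}2\Big)-2g(x)\le f(y)-f(x)+3\varepsilon'+\varepsilon'\big(f(x)+f(y)\big).\]
Let $x$ be as in the statement and let $y$ minimize $f$ on $C$. The midpoint lies in $C$, so the left side is at least $-2\delta\min_Cg\ge-16\delta f(y)$. Therefore
\[(1-\varepsilon')f(x)\le(1+4\varepsilon'+16\delta)f(y),\]
which gives the implication.

It remains to count the anchors.
\begin{enumerate}[(a)]
\item Take $\alpha=3/2$ and $\Lambda_n=\log^7(2n)$. Then $n\lesssim\varepsilon^{-2/3}\log^{14/3}(1/\varepsilon)$.
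\item Take $\alpha=1$ and $\Lambda_n=\log^5(2n)$. Then $n\lesssim\varepsilon^{-1}\log^5(1/\varepsilon)$.
\item Take $\alpha=2/(1+\gamma)$ and a constant sequence $\Lambda_n=O_\gamma(D)$. Then $n=O_\gamma((D/\varepsilon)^{(1+\gamma)/2})$.
\end{enumerate}
Multiplying by $L+1\lesssim\log(1/\varepsilon)$ gives the stated sizes. Taking $\delta=0$ completes the proof of Theorem \ref{main}. \qedsymbol

\medskip
The exponents in Theorem \ref{main} are exact. We have not determined whether the logarithmic factors in (a) and (b), or the loss $\gamma$ in (c), can be removed.

\end{document}
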